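\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\wo}{w^{\circ}}
\newcommand{\eop}{\hfill{$\Box$}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Second-Order Regret Bounds \\ for the Horizon-Free Combinatorial Multi-Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study action selection rules for the \emph{Combinatorial Multi-Bandit Problem} that do not know their horizon. The lower regret bound of Jacobs et al., like the sharper bound $C\log t$ of Graves and Lai, leaves an error of $o(\log t)$. For outputs from exponential families we determine the next term at every instance, both almost surely and in expectation. The regret of every uniformly efficient rule is almost surely at least $C\log t-(\sigma+o(1))\sqrt{2\log t\,\log\log\log t}$, and its expectation is infinitely often at least $C\log t+(K-o(1))\sqrt{\log t}$. Here $\sigma^2$ is a minimax variance and $K$ is the value of a singular stochastic control problem. Neither constant can be improved at any instance. For an energy management problem with two consumers we compute $K$ and show that it can exceed the coefficient attainable at preselected horizons by an arbitrarily large factor.
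\end{abstract}

\section{Introduction}

We study the cost of exploring several bandits in parallel. Consider an energy management unit that sends one instruction per day to each of its consumers and observes their load curves. It is rewarded by a known function of all curves, and it has to learn how the consumers react. Jacobs, Schmidt, Nicolas and Sch\"ulke~\cite{jacobs20} introduced this setting as the Combinatorial Multi-Bandit Problem. Their main theorem states that the regret after $t$ episodes is almost surely at least $(\rho(w^*)-o(1))\log t$, where $w^*$ is a cheapest mixture of action assignments that covers all suboptimal actions sufficiently often.

Such a mixture describes exploration on average. In an actual run, the evidence about some consumers lags behind. The management unit can then continue to explore all of them together, or it can explore the laggards separately. The second option may be cheaper today, but it cannot be undone when the laggards catch up by chance. A rule that has to be good at all times therefore faces a control problem which the covering program does not see. We identify this problem and show that it determines the second term of the optimal regret.

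\paragraph{Our contribution}

The model is defined in Section~\ref{sec:definition}. Let $C$ be the Graves--Lai constant, which is at least $\rho(w^*)$ under the assumptions used in~\cite{jacobs20}. In Section~\ref{sec:lowerbound} we prove that the cumulative regret $R(t)$ of every uniformly efficient rule satisfies
\[
\liminf_{t\to\infty}\frac{R(t)-C\log t}{\sqrt{2\log t\,\log\log\log t}}\ge-\sigma\ \ \text{a.s.},
\qquad
\limsup_{t\to\infty}\frac{\EE[R(t)]-C\log t}{\sqrt{\log t}}\ge K .
\]
In Section~\ref{sec:algorithms} we show that both constants are optimal at every instance. We do not assume uniqueness of the optimal assignment, of the optimal mixture, or of a dual solution. The matching rules come within any $\epsilon>0$ of the constants on any prescribed finite set of instances, and hence everywhere if the model is finite. In Section~\ref{sec:management} we compare $K$ with the coefficient attainable at preselected horizons, and we solve the control problem for an instance of the load reduction objective of~\cite{jacobs20}.

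\paragraph{Related work}

The bound of Lai and Robbins~\cite{lai85} was extended to structured problems by Agrawal et al.~\cite{agrawal89} and by Graves and Lai~\cite{graves97}. Rules attaining the constant $C$ under various regularity conditions are given there and in~\cite{combes17,vanparys20,dong22,wagenmaker23}. From this line of work we take the change of measure in the lower bound, and the scheme of guessing an instance and verifying it by a likelihood ratio test. These results are sharp in the leading term only.

For a single bandit, the second term of the expected regret is of order $\log\log t$; see Honda and Takemura~\cite{honda15} and Garivier et al.~\cite{garivier19}. Our efficiency condition is a weaker form of the one used for this purpose in~\cite{garivier19}. Fan and Glynn~\cite{fan22} prove strong laws and central limit theorems for the regret of particular single-bandit algorithms. Ram and Ramdas~\cite{ram26} prove a law of the iterated logarithm for the underlying test statistic.

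Second-order terms are classical in the sequential design of experiments~\cite{keener84,lalley86}. In sequential testing, several equally close alternatives cause a square-root correction given by an expected Gaussian maximum~\cite{dragalin00}; see~\cite{liu26} for recent second-order results. These problems have a single confidence level, and the analog of that correction is the constant $D$ of Section~\ref{sec:management}, which can be much smaller than $K$.

Our control problem is modeled on Harrison's Brownian approximation of processing networks~\cite{harrison00}, where activities unused by a static plan become nondecreasing controls. Our example is solved by the standard verification method for singular control~\cite{karatzas83}. A gap between fixed-horizon and horizon-free constants is also known for adversarial prediction with two experts~\cite{harvey20}.

\section{Problem definition and notation}
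\label{sec:definition}

There are $n$ \emph{actors} with finite, disjoint action sets $A^1,\ldots,A^n$. An \emph{action assignment} $a\in A=A^1\times\cdots\times A^n$ selects one action per actor, and we write $e\in a$ if it contains action $e$. Applying $e\in A^i$ produces an observed output in a measurable space $O^i$, independently of the other actors and of the past. The output has density
\[
\exp\bigl(\langle\theta_e,\chi_e(o)\rangle-\psi_e(\theta_e)\bigr)
\]
in a known minimal exponential family. The unknown parameter $\theta_e$ lies in a known compact subanalytic set $\Theta_e$ in the interior of the natural parameter domain. Finite sets, boxes, and compact sets given by finitely many analytic inequalities are subanalytic. Examples are Gaussian load curves with unknown mean and covariance, and arbitrary distributions on a finite set with probabilities bounded away from zero. An \emph{instance} is a vector $\theta\in\Theta=\prod_e\Theta_e$.

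The known \emph{objective function} $r:O^1\times\cdots\times O^n\to\RR$ is any measurable function that is square integrable under every assignment, for all parameters in a neighborhood of $\Theta$. Let $\mu_\theta(a)$ be its expectation under $a$. The \emph{regret} of $a$ is $\rho_\theta(a)=\max_{a'}\mu_\theta(a')-\mu_\theta(a)$. An \emph{action selection rule} chooses an assignment in each episode $t=1,2,\ldots$ from past observations and internal randomness. It is not given a horizon. If $\eta(a,t)$ counts the applications of $a$ up to episode $t$, the \emph{cumulative regret} is $R(t)=\sum_a\rho_\theta(a)\eta(a,t)$.

A lower bound has to exclude rules such as those that always apply the same assignment. We call a rule \emph{uniformly efficient} if there is a constant $c$ with
\begin{equation}
\label{eq:efficient}
\EE_\theta[\eta(a,t)]\le\Bigl(\frac{c\log t}{\rho_\theta(a)}\Bigr)^{c}
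\qquad\text{for all }\theta\in\Theta,\ t\ge2\text{ and }a\text{ with }\rho_\theta(a)>0 .
\end{equation}
Examples are UCB1~\cite{auer02} on the set $A$ if $r$ is bounded, and robust UCB~\cite{bubeck13} in general.

We use three standard facts about exponential families. First, $\mu_\theta(a)$ is analytic near $\Theta$, and hence Lipschitz on $\Theta$. Second, the mean $\bar\chi_e(\theta_e)$ of $\chi_e$ is bi-Lipschitz on $\Theta_e$, and the divergence $\KL(\theta_e,\theta_e')$ is Lipschitz and at least a constant times $|\theta_e-\theta_e'|^2$. Third, \emph{Bernstein's inequality} holds uniformly on $\Theta$: a sum of at most $N$ adaptively chosen centered observations $\chi_e-\bar\chi_e$ exceeds $u$ in norm with probability at most $c\exp(-\min\{u^2/N,u\}/c)$. We think of the outputs of each action as being read from an i.i.d.\ sequence drawn in advance.

From now on we fix an instance $\theta$ and omit it as an index. Let $A'$ be the set of suboptimal assignments and $\eta(t)=(\eta(a,t))_{a\in A'}$. Let $E$ be the set of \emph{suboptimal actions}, those contained in no optimal assignment. For $w\in\RR^{A'}$ and $e\in E$ put
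\[
\rho(w)=\sum_{a\in A'}w_a\rho(a),\qquad w[e]=\sum_{a\ni e}w_a .
\]
The \emph{noise} $S(t)=(S_e(t))_{e\in E}$ consists of the sums of the centered observations of each suboptimal action. It is a martingale with predictable covariation $\Sigma(\eta(t))$, where $\Sigma(w)$ is block diagonal with blocks $w[e]\,\mathrm{Cov}(\chi_e)$. Inequalities between vectors are coordinatewise. The letters $c,c'$ denote positive constants that may change from line to line. Finally, $t_L=\lfloor\exp(L)\rfloor$ and $\phi(L)=\sqrt{2L\log\log L}$.

\section{Lower regret bound}
\label{sec:lowerbound}

In~\cite{jacobs20} a vector $w\ge0$ is called a \emph{mixed assignment}, and $w^*$ minimizes $\rho(w)$ subject to
\begin{equation}
\label{eq:cover}
w[e]\cdot\KL(e,\tilde e)\ge1\qquad\text{for all }e\in E .
\end{equation}
Here $\tilde e$ is the optimal action of the same actor, and the divergence is between the two output distributions. The bound of Graves and Lai~\cite{graves97} uses all \emph{alternatives}
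\[
\Alt=\{\theta'\in\Theta:\ \theta_e'=\theta_e\text{ for }e\notin E,\ g(\theta')>0\},
\]
where $g(\theta')=\max_a\mu_{\theta'}(a)-\max_a\mu_\theta(a)$. Under $\theta'\in\Alt$, every $\theta$-optimal assignment has regret $g(\theta')$. If $\Alt$ is empty, we set $C=\sigma=K=0$ and our lower bounds are trivial. Otherwise define the \emph{information}
\begin{equation}
\label{eq:information}
I(w,z)=\inf_{\theta'\in\Alt}\ \sum_{e\in E}\Bigl(w[e]\,\KL(\theta_e,\theta_e')+\langle\theta_e-\theta_e',z_e\rangle\Bigr).
\end{equation}
At $(w,z)=(\eta(t),S(t))$ the sum is exactly the log-likelihood ratio of $\theta$ against $\theta'$. The function $I$ is Lipschitz, positively homogeneous, superadditive, and nondecreasing in $w$.

We call $w\ge0$ \emph{feasible} if $I(w,0)\ge1$. Feasible vectors exist because $\Alt$ has positive distance from $\theta$. The Graves--Lai constant is
\[
C=\min\{\rho(w):w\text{ feasible}\},
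\]
and we write $W$ for the compact convex set of minimizers. Our starting point is that a rule must collect almost $\log t$ units of information against all alternatives simultaneously.

\begin{lemma}
\label{lemma:information}
For every uniformly efficient rule there is a constant $c$ such that, for all large $L$, the event
\[
\mathcal G_L=\{I(\eta(t_L),S(t_L))\ge L-c\log L\}
\]
has probability at least $1-3/L^2$.
\end{lemma}

\paragraph{Proof}
We first construct a net of alternatives on which $g$ is not too small. Let
\[
\delta(\epsilon)=\inf_{\theta'\in\Alt}\ \sup\{g(\theta''):\theta''\in\Alt,\ |\theta''-\theta'|\le\epsilon/2\}.
\]
This number is positive, since $\Alt$ contains a finite $\epsilon/2$-net of itself. Globally subanalytic sets are closed under first-order definitions, and globally subanalytic functions of one variable grow at most polynomially~\cite{dries86}. Applied to $x\mapsto1/\delta(1/x)$, this gives $\delta(\epsilon)>\epsilon^b$ for some $b$ and all small $\epsilon$. Take an $\epsilon/2$-net of $\Alt$ of polynomial size and move each point by at most $\epsilon/2$. After increasing $b$, we obtain an $\epsilon$-net of $\Alt$ consisting of at most $\epsilon^{-b}$ alternatives, each with $g\ge\epsilon^b$.

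By Equation~\ref{eq:efficient} and $\EE|S(t)|^2=\EE\,\mathrm{tr}\,\Sigma(\eta(t))$, there is a $q$ such that $|\eta(t_L)|_1$ and $|S(t_L)|$ have expectation at most $L^{q-2}$. The event $\mathcal B$ that both are at most $L^q$ thus has probability at least $1-2/L^2$. Let $\theta'$ belong to the net for $\epsilon=L^{-q}$. On $\mathcal B$, at least $t_L/2$ episodes use assignments whose regret under $\theta'$ is at least $L^{-qb}$. Equation~\ref{eq:efficient} and Markov's inequality give $\PP_{\theta'}(\mathcal B)\le L^{c_1}\exp(-L)$, with $c_1$ independent of $\theta'$.

By a change of measure, the probability under $\theta$ that $\mathcal B$ occurs and the log-likelihood ratio against $\theta'$ is below $L-c_2\log L$ is at most $L^{c_1-c_2}$. For $c_2=c_1+qb+2$, the union over the net has probability at most $1/L^2$. On $\mathcal B$, moving $\theta'$ by $L^{-q}$ changes the log-likelihood ratio by $O(1)$, which extends the bound to all of $\Alt$.
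\eop

We now describe how the cost of exploration reacts to noise. Fix $\wo\in W$ with maximal support $U$. By convexity, every element of $W$ vanishes on $\bar J=A'\setminus U$. Call $a\in A'$ \emph{wasteful} if there is a $c>0$ such that $\rho(w)\ge C+cw_a$ for all feasible $w$. The wasteful assignments form a set $J\subseteq\bar J$. For $F\subseteq\bar J$ and $y\in\RR^F$ let
\[
V_F(y,z)=\min\{\rho(w):\ w_F=y,\ w_a\ge0\text{ for }a\notin F,\ I(w,z)\ge1\}.
\]
Adding a large multiple of $\wo$ meets the last constraint. So $V_F$ is a finite convex function, and $V_F(0,0)=C$. Its directional derivative
\[
H_F(y,z)=\inf_{u>0}\frac{V_F(uy,uz)-C}{u}
\]
is therefore positively homogeneous, subadditive and Lipschitz, and
\begin{equation}
\label{eq:expansion}
C+H_F(y,z)\le V_F(y,z)\le C+H_F(y,z)+o(|y|+|z|).
\end{equation}
The first inequality holds everywhere, and the second as $(y,z)\to0$. Exchanging two infima shows that
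\begin{equation}
\label{eq:nested}
H_F(y,z)=\inf_{y'\ge0}H_{F'}((y,y'),z)\qquad\text{for }F\subseteq F'\subseteq\bar J .
\end{equation}
We abbreviate $h=H_\emptyset$, $H=H_J$ and $\bar H=H_{\bar J}$. The definition of $J$ implies
\begin{equation}
\label{eq:coercive}
H(y,z)\ge c|y|-c'|z|\qquad\text{for }y\ge0 .
\end{equation}

Let $\Lambda$ be the subdifferential of $V_\emptyset$ at $0$. It is compact and convex, and $h(z)=\max_{\lambda\in\Lambda}\langle\lambda,z\rangle$. Our first constant $\sigma\ge0$ is given by
\[
\sigma^2=\min_{\lambda\in\Lambda}\ \max_{w\in W}\ \lambda^\top\Sigma(w)\lambda .
\]
For the second, a \emph{control} is a triple $(x,y,Z)$ of adapted processes on some filtered probability space, indexed by $s\ge0$, such that
\begin{itemize}
\item $x$ is nondecreasing and $x(s)\in sW$,
\item $y$ is nondecreasing with values in $\RR_{\ge0}^J$,
\item $Z$ is a continuous martingale with $Z(0)=0$ and covariation $\Sigma(x(s))$.
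\end{itemize}
The time $s$ stands for $\log t$, the process $x$ for the bulk of the exploration, and $y$ for the irreversible use of wasteful assignments. We define
\[
K=\inf_{(x,y,Z)}\ \sup_{s>0}\ \frac{\EE[H(y(s),Z(s))]}{\sqrt s}.
\]
The choice $y=0$ shows $K<\infty$. The bound $H(y,z)\ge h(z)\ge\langle\lambda,z\rangle$ shows $K\ge0$.

\begin{theorem}
\label{thm:lowerbound}
At every instance, every uniformly efficient rule satisfies
\begin{align*}
\mathrm{(a)}&\quad\liminf_{t\to\infty}\frac{R(t)-C\log t}{\sqrt{2\log t\,\log\log\log t}}\ge-\sigma\quad\text{almost surely},\\
\mathrm{(b)}&\quad\limsup_{t\to\infty}\frac{\EE[R(t)]-C\log t}{\sqrt{\log t}}\ge K .
\end{align*}
\end{theorem}

\paragraph{Proof}
Write $\eta=\eta(t_L)$, $S=S(t_L)$ and $L'=L-c\log L$. On $\mathcal G_L$, the vector $\eta/L'$ satisfies the constraints of $V_F(\eta_F/L',S/L')$. By Equation~\ref{eq:expansion},
\begin{equation}
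\label{eq:pathwise}
R(t_L)\ge CL+H_F(\eta_F,S)-O(\log L)\qquad\text{on }\mathcal G_L .
\end{equation}

(a) Since $R$ is nondecreasing, it suffices to consider the times $t_L$ for integers $L$, and among them those with $R(t_L)\le CL$. By the Borel--Cantelli lemma, $\mathcal G_L$ almost surely holds for all large integers $L$. Along the times considered we have $|\eta|=O(L)$, so $S=o(L)$ by the strong law of large numbers. All limit points of $\eta/L$ are therefore feasible with regret at most $C$, that is, they lie in $W$.

Let $\lambda$ attain the minimum defining $\sigma^2$, and fix $\epsilon>0$. Put $M(t)=\langle\lambda,S(t)\rangle$ and $v(t)=\lambda^\top\Sigma(\eta(t))\lambda$. Along the times considered, eventually $v(t_L)\le(\sigma^2+\epsilon)L$. For all small $u>0$, the process $\exp(-uM(t)-(1+\epsilon)u^2v(t)/2)$ is a supermartingale. Let $v_k=(\sigma^2+\epsilon)(1+\epsilon)^k$. The maximal inequality with $u=\sqrt{2\log k/v_k}$ gives, for large $k$,
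\[
\PP\bigl(\exists t:\ v(t)\le v_k,\ M(t)\le-(1+\epsilon)\sqrt{2v_k\log k}\bigr)\le k^{-1-\epsilon}.
\]
These probabilities are summable. Choosing $k$ with $(1+\epsilon)^{k-1}<L\le(1+\epsilon)^k$, we eventually have $M(t_L)\ge-(1+\epsilon)^2\sqrt{\sigma^2+\epsilon}\,\phi(L)$ along the times considered. Now apply Equation~\ref{eq:pathwise} with $F=\emptyset$ and let $\epsilon\to0$.

(b) Let $K'$ be a real number larger than the limit superior. We construct a control of value at most $K'$. We have $\EE|\eta|=O(L)$, and so $\EE|S|^2=O(L)$. By Equations~\ref{eq:coercive} and~\ref{eq:pathwise},
\[
R(t_L)-CL\ge c|\eta_J|-c'|S|-O(\log L)\qquad\text{on }\mathcal G_L .
\]
Outside $\mathcal G_L$, which has probability $O(1/L^2)$, the left side is at least $-CL$. Its negative part thus has expectation $O(\sqrt L)$. It follows that $\EE|R(t_L)-CL|=O(\sqrt L)$ and that the variables $\eta_J/\sqrt L$ are tight. Define
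\[
x^L(s)=\frac{\eta(t_{Ls})}{L},\qquad y^L(s)=\frac{\eta_J(t_{Ls})}{\sqrt L},\qquad Z^L(s)=\frac{S(t_{Ls})}{\sqrt L}.
\]

The process $x^L$ is nondecreasing, and $\rho(x^L(s))\to Cs$ in probability for each $s$. Hence the family $x^L$ is tight in the Skorokhod space, with continuous limits. The martingale $Z^L$ has predictable covariation $\Sigma(x^L)$. Square-integrable martingales with tight initial values are tight if their predictable variations are tight with continuous limits~\cite[Theorem~VI.4.13]{jacod03}. On a bounded interval the largest jump of $Z^L$ is $O(\log L/\sqrt L)$ in probability, so its limits are continuous as well. Along a subsequence, $x^L$, $Z^L$ and the values of $y^L$ at positive rational times converge jointly in law to $x$, $Z$ and $\hat y$.

Lemma~\ref{lemma:information} gives $I(x(s),0)\ge s$. Since $\rho(x(s))=Cs$, we get $x(s)\in sW$. Next fix $s_0$ and stop the rescaled processes when $\rho(x^L)$ exceeds $Cs_0+1$. With probability tending to one this has no effect on $[0,s_0]$, and the stopped $Z^L$ have uniformly bounded fourth moments. The martingale identities for $Z^L$ and $Z^L(Z^L)^\top-\Sigma(x^L)$, tested against bounded continuous functions of $(x^L,y^L,Z^L)$ at earlier rational times, therefore pass to the limit. Let $y(s)$ be the supremum of $\hat y(s')$ over positive rational $s'<s$, with $y(0)=0$. Then $(x,y,Z)$ is a control in its natural filtration.

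For rational $s$, Equation~\ref{eq:pathwise} gives
\[
\EE\bigl[H(y^L(s),Z^L(s))\,\mathbf 1_{\mathcal G_{Ls}}\bigr]\le K'\sqrt s+o(1).
\]
The negative part of the integrand is at most $c'|Z^L(s)|$, which is uniformly integrable. Fatou's lemma yields $\EE[H(\hat y(s),Z(s))]\le K'\sqrt s$. A second application, along rational times increasing to an arbitrary $s$, yields $\EE[H(y(s),Z(s))]\le K'\sqrt s$. Hence $K\le K'$.
\eop

Theorem~\ref{thm:lowerbound} sharpens the bound of~\cite{jacobs20}. The argument given there presupposes that an alternative can be formed by moving the distribution of a single action $e\in E$ arbitrarily close to that of $\tilde e$. In that case every feasible $w$ satisfies Equation~\ref{eq:cover}, and so $C\ge\rho(w^*)$.

The uniformity in Equation~\ref{eq:efficient} is needed only for the second-order terms. Suppose, as in~\cite{jacobs20}, that suboptimal assignments are applied $o(t^\alpha)$ times in expectation, for all $\alpha>0$ and at each instance. Fix $\theta'\in\Alt$ and $\epsilon>0$. By the same change of measure, the event that $|\eta(t_L)|_1\le t_L/2$ and the log-likelihood ratio is below $(1-\epsilon)L$ has probability at most $\exp(-\epsilon L/2)$ for large $L$. Apply the Borel--Cantelli lemma on a countable dense set of alternatives. All limit points of $\eta(t_L)/L$ along the integers are then feasible, and $\liminf R(t)/\log t\ge C$ almost surely.

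\section{Multi-bandit algorithms matching the bound}
\label{sec:algorithms}

We now show that neither constant in Theorem~\ref{thm:lowerbound} can be improved at any instance.

\begin{theorem}
\label{thm:upperbound}
Let $\mathcal P\subseteq\Theta$ be finite, let $\epsilon>0$, and let $\pi_0$ be a uniformly efficient rule. For each of the following statements there is a uniformly efficient rule that satisfies it at all instances in $\mathcal P$:
\begin{align*}
\mathrm{(a)}&\quad\liminf_{t\to\infty}\frac{R(t)-C\log t}{\sqrt{2\log t\,\log\log\log t}}\le-\sigma+\epsilon\quad\text{almost surely},\\
\mathrm{(b)}&\quad\limsup_{t\to\infty}\frac{\EE[R(t)]-C\log t}{\sqrt{\log t}}\le K+\epsilon .
\end{align*}
At every other instance, its expected regret is at most that of $\pi_0$ plus $O((\log t)^{1/4})$.
\end{theorem}

The proof occupies the rest of this section. We describe a framework and an optimization module shared by both rules, and then the input that each rule gives to the module. A probability is called \emph{negligible} if it decays faster than every power of the index $\ell$.

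\paragraph{Algorithmic framework}

A \emph{schedule} for $\theta$ is a sampling procedure that works in steps $\ell=1,2,\ldots$. In step $\ell$ it raises its counts of the assignments in $A'$ to a vector $N(\ell)$, chosen from its earlier observations and internal randomness, with $|N(\ell)|\le c\ell$. Let $S_\ell$ be the noise of its observations after step $\ell$, centered according to $\theta$. The schedule is \emph{valid} if the test
\begin{equation}
\label{eq:test}
I(N(\ell),S_\ell)\ge\ell
\end{equation}
fails with negligible probability under $\theta$. If $\Alt$ is empty, then $I=\infty$ and $N=0$ is valid.

Suppose that each element of $\mathcal P$ has a valid schedule. The episodes $t$ with $\lceil\log t\rceil=\ell$ form \emph{level} $\ell$. In each level the rule proceeds as follows.
\begin{enumerate}
\item Extend a pilot sample to $\lceil\ell^{1/4}\rceil$ applications of every assignment. Select a candidate $\theta\in\mathcal P$ whose means $\bar\chi_e(\theta_e)$ are all within $\ell^{-1/16}$ of the pilot averages. If there is none, go to~4.
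\item Advance the schedule of $\theta$ through step $\ell$. If the test in Equation~\ref{eq:test} fails, go to~4.
\item Sweep repeatedly through the $\theta$-optimal assignments, recording one observation per sweep of each action $e\notin E$. Go to~4 if, after $j$ sweeps in this level, one of the averages differs from $\bar\chi_e(\theta_e)$ by more than $\ell^2/\sqrt j$.
\item Give the remaining episodes of the level to $\pi_0$, which resumes where it was paused.
\end{enumerate}
The pilot sample, each schedule, the sweeps and $\pi_0$ use separate observations. The finitely many levels that may be too short for items~1 and~2 are given to $\pi_0$.

\begin{lemma}
\label{lemma:framework}
This rule is uniformly efficient. At each $\theta\in\mathcal P$ there is an integrable random variable $R_0$ such that for all $t\ge2$
\[
R(t)\le\rho\bigl(N(\lceil\log t\rceil)\bigr)+O\bigl((\log t)^{1/4}\bigr)+R_0 .
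\]
At other instances its expected regret is at most that of $\pi_0$ plus $O((\log t)^{1/4})$.
\end{lemma}

\paragraph{Proof}
Let $\theta'$ be the true instance. Up to episode $t$, items~1 and~2 use $O(\log t)$ episodes, and item~4 uses an initial part of the first $t$ episodes of $\pi_0$. For item~3 fix a level and a candidate $\theta$. Let $\theta''\in\Theta$ agree with $\theta'$ on $E$ and with $\theta$ elsewhere.

If $\theta''\in\Alt$, then the likelihood ratio of $\theta$ against $\theta''$ involves only actions in $E$, so it has expectation one under $\theta'$. The test is passed with probability at most $\exp(-\ell)$, and item~3 takes at most one episode in expectation.

If $\theta''\notin\Alt$, then every $\theta$-optimal assignment $a$ is $\theta''$-optimal, and so
\[
\rho_{\theta'}(a)\le c\max_{e\notin E}|\bar\chi_e(\theta_e')-\bar\chi_e(\theta_e)|.
\]
By Bernstein's inequality, all averages in item~3 stay within $\ell^2/\sqrt j$ of their true means, except with probability $c\exp(\ell-\ell^2/c)$. In that case the sweeps end once $2c\ell^2/\sqrt j<\rho_{\theta'}(a)$. Thus item~3 applies a suboptimal $a$ at most $O(1+\ell^4/\rho_{\theta'}(a)^2)$ times in expectation. These bounds are uniform in $\theta'$ and hold conditionally on the pilot sample. Summing over levels proves Equation~\ref{eq:efficient}.

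At any fixed instance, a candidate other than the true instance is selected with negligible probability. By the bounds above, the total expected regret of items~2 and~3 for such candidates is finite. This proves the last claim.

At $\theta\in\mathcal P$, it has negligible probability that $\theta$ is not selected in level $\ell$ or that item~4 is reached. The last level $\ell^*$ in which $\pi_0$ is used therefore has finite moments of all orders. It is independent of the observations and randomness of $\pi_0$. The total expected regret of item~4 is thus at most the expectation of a polynomial in $\ell^*$, which is finite. The sweeps for $\theta$ have no regret, and only the pilot sample and the schedule of $\theta$ remain.
\eop

It remains to construct schedules for a fixed $\theta$ with $\Alt\ne\emptyset$.

\paragraph{Optimization module}

For $\kappa\in(0,1)$ let $W_\kappa=(1-\kappa)W+\kappa\wo$. We call the fourth powers $\tau=1,16,81,\ldots$ \emph{refresh times}. The module receives a \emph{baseline} $X_\ell$ before each step $\ell$ and a \emph{correction} $Y_\tau\in\RR_{\ge0}^{\bar J}$ after each refresh step $\tau$. Both may depend on all information available at that moment. They must satisfy
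\begin{equation}
\label{eq:input}
X_\ell\in\ell W_\kappa,\quad X_\ell-X_{\ell-1}\ge\kappa\wo,\quad Y\text{ nondecreasing},\quad|Y_\tau|\le c_0\tau^{0.55}
\end{equation}
for a constant $c_0$.

At a refresh time let $\tilde S_\tau=S_\tau$ if $|S_\tau|\le\tau^{0.55}$, and $\tilde S_\tau=0$ otherwise. With $\Delta=\tau^{0.6}$, the module computes the minimizer $w^\tau$ of least norm in the program $V_{\bar J}(Y_\tau/\Delta,\tilde S_\tau/\Delta)$ and sets
\[
\xi_\tau=\Delta\,(w^\tau-\wo).
\]
For consecutive refresh times $\tau<\tau'<\tau''$, let $u_\ell$ move linearly from $\xi_\tau$ at $\ell=\tau'$ to $\xi_{\tau'}$ at $\ell=\tau''$. The output is $N(\ell)=0$ for $\ell<\ell_0$, and afterwards
\[
N(\ell)=\bigl\lceil X_\ell+u_\ell+\ell^{0.4}\wo\bigr\rceil .
\]

\begin{lemma}
\label{lemma:module}
For sufficiently large $\ell_0$ this is a valid schedule. It satisfies $N(\ell)=X_\ell+O(\ell^{0.6})$ and
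\begin{equation}
\label{eq:cost}
\begin{split}
\rho(N(\ell))&=C\ell+\rho(u_\ell)+O(\ell^{0.4}),\\
\rho(\xi_\tau)&=\bar H(Y_\tau,\tilde S_\tau)+o(1)\,(|Y_\tau|+|\tilde S_\tau|).
\end{split}
\end{equation}
The number $\ell_0$ and the error bounds are deterministic and depend on the input only through $\kappa$ and $c_0$.
\end{lemma}

\paragraph{Proof}
The arguments of $V_{\bar J}$ are $O(\tau^{-0.05})$. Hence $w^\tau$ is bounded and $\xi_\tau=O(\tau^{0.6})$. The three estimates follow from this, from $\rho(X_\ell)=C\ell$, and from Equation~\ref{eq:expansion}.

Refresh times near $\ell$ are of order $\ell^{3/4}$ apart, so $u_\ell-u_{\ell-1}=O(\ell^{-0.15})$. On $U$ this is eventually dominated by the increments of $X$. On $\bar J$ we have $\xi_\tau=Y_\tau$, so there $u$ is nonnegative and nondecreasing. Thus $N$ is nonnegative and nondecreasing if $\ell_0$ is large.

Let $\tau$ be one of the two refresh times that enter $u_\ell$. For large $\ell$ we have $\Delta\le\kappa\ell$, and hence $X_\ell-\Delta\wo\in(\ell-\Delta)W$. Superadditivity gives
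\[
I(X_\ell+\xi_\tau,\tilde S_\tau)\ge I(X_\ell-\Delta\wo,0)+I(\Delta w^\tau,\tilde S_\tau)\ge\ell .
\]
Only $O(\ell^{3/4})$ observations are made between steps $\tau$ and $\ell$. By Bernstein's inequality, $\tilde S_\tau=S_\tau$ and $|S_\ell-S_\tau|\le\ell^{0.39}$ hold except with negligible probability. As $I$ is concave, monotone and Lipschitz, we then have $I(N(\ell),S_\ell)\ge\ell+\ell^{0.4}-O(\ell^{0.39})$, which is at least $\ell$ for large $\ell$.
\eop

\paragraph{Proof of Theorem~\ref{thm:upperbound}(a)}

The function $\lambda^\top\Sigma(w)\lambda$ is convex in $\lambda$ and linear in $w$. By the minimax theorem, some $w\in W$ satisfies $\min_{\lambda\in\Lambda}\lambda^\top\Sigma(w)\lambda=\sigma^2$. A second application gives
\[
\min_{|v|\le1}h\bigl(\Sigma(w)^{1/2}v\bigr)=\max_{\lambda\in\Lambda}\bigl(-|\Sigma(w)^{1/2}\lambda|\bigr)=-\sigma .
\]
By continuity and Equation~\ref{eq:nested}, there are $\kappa>0$, $w\in W_\kappa$, $|v|<1$ and $y\ge0$ such that $z=\Sigma(w)^{1/2}v$ satisfies $\bar H(y,z)<-\sigma+\epsilon$. Consider the refresh times $T_j=j^{4j}$ for $j\ge2$. We run the module with $X_\ell=\ell w$, with $Y_\tau=\phi(T_j)y$ for $T_j\le\tau<T_{j+1}$, and with $Y_\tau=0$ before $T_2$.

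Let $S_\ell'$ be the noise of the first $\lfloor\ell w[e]\rfloor$ outputs of each action $e\in E$ in the schedule. Since $N(\ell)=\ell w+O(\ell^{0.6})$, Bernstein's inequality gives $S_\ell-S_\ell'=o(\sqrt\ell)$ almost surely. The increments $S_{T_j}'-S_{T_{j-1}}'$ are independent. Fix $\delta>0$. By the moderate deviation principle for i.i.d.\ vectors with exponential moments~\cite[Theorem~3.7.1]{dembo98}, the $j$-th increment lies within $\delta\phi(T_j)$ of $\phi(T_j)z$ with probability at least
\[
\exp\bigl(-(|v|^2+o(1))\log\log T_j\bigr)=j^{-|v|^2-o(1)} .
\]
These probabilities are not summable, so almost surely this happens infinitely often. Moreover $S_{T_{j-1}}'=o(\phi(T_j))$ by the law of the iterated logarithm. Hence $S_{T_j}/\phi(T_j)\to z$ along a random subsequence.

At the refresh time $\ell$ following $T_j$ we have $u_\ell=\xi_{T_j}$ and $\ell/T_j\to1$. Along the subsequence, Equation~\ref{eq:cost} gives $\rho(N(\ell))=C\ell+(\bar H(y,z)+o(1))\phi(\ell)$. Lemma~\ref{lemma:framework} at $t=t_\ell$ completes the proof.
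\eop

For part (b) we first replace a nearly optimal control by a finite Gaussian experiment.

\begin{lemma}
\label{lemma:plan}
Let $\delta>0$. For all large $m$ and $\kappa=1/m$ there are random triples $(v_i,y_i,G_i)$, $0\le i<m$, with the following properties.
\begin{enumerate}
\item Given $v_i$, $y_i$ and the earlier triples, $G_i$ has law $\mathcal N(0,\Sigma(v_i)/m)$.
\item $v_i\ge\kappa\wo$ and $v_0+\cdots+v_i\in(i+1)W_\kappa$.
\item The vectors $y_i\in\RR_{\ge0}^{\bar J}$ are bounded and nondecreasing in $i$.
\item $\EE[\bar H(y_i,Z_i)]\le K\sqrt{i/m}+\delta$, where $Z_i=G_0+\cdots+G_{i-1}$.
\end{enumerate}
\end{lemma}

\paragraph{Proof}
Take a control of value at most $K+\delta/5$, with $y(0)=0$. By Equation~\ref{eq:coercive}, $y(1)$ is integrable. Since $x$ is nondecreasing and $\rho(x(s))=Cs$, it has a bounded derivative $\dot x$ almost everywhere and is its integral. By Doob's representation theorem~\cite[Theorem~3.4.2]{karatzas91}, we may write $Z=\int\Sigma(\dot x)^{1/2}dB$ for a Brownian motion $B$ on an extension of the space. Put $v_0=\wo$ and
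\begin{align*}
v_i&=(1-\kappa)\,m\bigl(x(\tfrac im)-x(\tfrac{i-1}m)\bigr)+\kappa\wo\qquad(i\ge1),\\
G_i&=\Sigma(v_i)^{1/2}\bigl(B(\tfrac{i+1}m)-B(\tfrac im)\bigr).
\end{align*}
Property~2 follows from the convexity of $W$. As $m\to\infty$, we have $v_{\lfloor ms\rfloor}\to\dot x(s)$ boundedly at every point $s>0$ of differentiability. It\^o's isometry gives $\max_i\EE|Z_i-Z(i/m)|\to0$. For large $m$, therefore,
\[
\EE[H(y(i/m),Z_i)]\le K\sqrt{i/m}+2\delta/5 .
\]

It remains to fix the coordinates in $\bar J\setminus J$. By Equation~\ref{eq:nested} we can choose $y_i'\ge0$ from a countable dense set, as a measurable function of $(y(i/m),Z_i)$, such that
\[
\bar H((y(i/m),y_i'),Z_i)\le H(y(i/m),Z_i)+\delta/5 .
\]
Replace $y_i'$ by $0$ if $|y_i'|>M$, and truncate the coordinates of $y(i/m)$ at $M$. Call the resulting vector $\hat y_i$. By dominated convergence, this adds at most $\delta/5$ to each expectation if $M$ is large.

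An assignment $a\in\bar J\setminus J$ is not wasteful. So for every $\delta'>0$ some feasible $w$ has $\rho(w)<C+\delta'w_a$. Then $w_a>0$, and $\bar H(w_{\bar J}/w_a,0)<\delta'$ by Equation~\ref{eq:expansion}. Summing over these $a$, we obtain $d\in\RR_{\ge0}^{\bar J}$ with $d_a\ge1$ on $\bar J\setminus J$ and $\bar H(d,0)\le\delta/(5mM)$. The vectors $y_i=\hat y_i+iMd$ have property~3, and property~4 follows by subadditivity. They are determined at time $i/m$, which gives property~1.
\eop

\paragraph{Proof of Theorem~\ref{thm:upperbound}(b)}

We repeat the experiment of Lemma~\ref{lemma:plan} on geometrically growing windows. A random shift makes it unlikely that a given step lies shortly after a restart.

Fix $Q\ge4$ and $\delta>0$. Draw $\omega$ uniformly from $[0,1]$, and put $s_k=m\lceil Q^{k+\omega}\rceil$ and $b_k=s_{k+1}-s_k$. We argue conditionally on $\omega$, and all bounds are uniform in it. Up to step $s_{k_0}$, for a large constant $k_0$, we use $X_\ell=\ell\wo$ and $Y_\ell=0$. Each later window $(s_k,s_{k+1}]$ is divided into $m$ equal parts. At the start of part $i$ we draw $(v_i,y_i)$ from its conditional law given the earlier triples of this window. During the part, $X$ increases by $v_i$ per step and $Y_\ell=Y_{s_k}+\sqrt{b_k}\,y_i$. Properties~2 and~3 and convexity give Equation~\ref{eq:input}, and even $|Y_\ell|=O(\sqrt\ell)$.

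At the end of the part we generate $G_i$ from the observations. By Lemma~\ref{lemma:module}, action $e$ has been applied $v_i[e]\,b_k/m+O(b_k^{0.6})$ times during the part. If $\wo[e]=0$, then $v_i[e]=0$ and the $e$-component of $G_i$ is zero. Otherwise $v_i[e]\ge\kappa\wo[e]$, and we use the first $p=\lfloor v_i[e]\,b_k/m-b_k^{0.7}\rfloor$ of these observations. Given the past, they are i.i.d.\ and independent across actions. By the central limit theorem, their centered sum divided by $\sqrt p$ can be coupled with a vector of law $\mathcal N(0,\mathrm{Cov}(\chi_e))$ so that the expected distance tends to zero as $p\to\infty$. We draw this vector from its conditional law given the sum, and multiply it by $\sqrt{v_i[e]/m}$.

In each window the triples then have exactly the law in Lemma~\ref{lemma:plan}. The increment of the noise over part $i$ differs from $\sqrt{b_k}\,G_i$ by $o(\sqrt{b_k})$ in expectation. Within a part, the noise moves by at most $(c/\sqrt m+o(1))\sqrt{b_k}$ in expectation, where $c$ does not depend on $m$ because $\rho(v_i)=C$. Choose $m$ and then $k_0$ large. For $\ell\in(s_k,s_{k+1}]$, property~4 gives
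\[
\EE\bigl[\bar H(Y_\ell-Y_{s_k},S_\ell-S_{s_k})\mid\omega\bigr]\le K\sqrt{\ell-s_k}+3\delta\sqrt{b_k}.
\]
We have $b_k\le Q\ell$ and $\sum_{j<k}\sqrt{b_j}\le3\sqrt{s_k}$. Subadditivity over the windows yields
\[
\EE\bigl[\bar H(Y_\ell,S_\ell)\mid\omega\bigr]\le K\sqrt\ell+3\delta\sqrt{Q\ell}+3(K+3\delta)\sqrt{s_k}+O(1).
\]
As $\ell\to\infty$, the variable $\log_Q(\ell/s_k)$ becomes uniform on $[0,1]$. So the expectation of $\sqrt{s_k/\ell}$ tends to $\int_0^1Q^{-u/2}du\le2/\log Q$. Furthermore $\EE|S_\tau|^2=O(\tau)$, which gives $\EE|S_\tau-\tilde S_\tau|=O(\tau^{0.45})$. Equation~\ref{eq:cost} now implies
\[
\limsup_{\ell\to\infty}\frac{\EE[\rho(N(\ell))]-C\ell}{\sqrt\ell}\le K+3\delta\sqrt Q+\frac{6(K+3\delta)}{\log Q}.
\]
Take $Q$ large and then $\delta$ small, and apply Lemma~\ref{lemma:framework}.
\eop

\section{The price of an unknown horizon in energy management}
\label{sec:management}

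\paragraph{Preselected horizons}

Suppose that $\Sigma(w)$ is the same matrix $\Sigma$ for all $w\in W$, as is the case when the optimal mixed assignment is unique. Then $Z$ is a Brownian motion under every control. Let $G\sim\mathcal N(0,\Sigma)$ and
\[
D=\EE[h(G)]=\EE\Bigl[\max_{\lambda\in\Lambda}\langle\lambda,G\rangle\Bigr].
\]
This is the cost of reacting to the noise once, with no concern for later episodes. It is positive unless $h$ is linear on the support of $G$. The next theorem says that it cannot be sustained at all times if wasteful assignments are needed to attain it.

\begin{theorem}
\label{thm:horizon}
In this setting, for every $\epsilon>0$ some uniformly efficient rule has $\EE[R(t)]\le C\log t+(D+\epsilon)\sqrt{\log t}$ along an unbounded deterministic sequence of horizons. Moreover $D\le K\le\EE[H(0,G)]$, and $K=D$ holds only if $D=\EE[H(0,G)]$.
\end{theorem}

\paragraph{Proof}
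By Equation~\ref{eq:nested}, truncation and approximation in mean, there is a bounded continuous function $f\ge0$ with $\EE[\bar H(f(G),G)]<D+\epsilon$. Run the module with $X_\ell=\ell\wo$, and increase $Y$ by $\sqrt{T_j}\,f(S_{T_j}/\sqrt{T_j})$ at each time $T_j=j^{4j}$. The earlier increases sum to $o(\sqrt{T_j})$. The vectors $S_{T_j}/\sqrt{T_j}$ have bounded second moments and converge in law to $G$. Lemmas~\ref{lemma:framework} and~\ref{lemma:module} give the first claim at the horizons $t_\ell$, where $\ell$ is the refresh time following $T_j$.

The inequalities follow from $H\ge h$ and from the control $y=0$. If $K=D$, take controls whose values tend to $D$. Along them, the nonnegative variable $H(y(s),Z(s))-h(Z(s))$ tends to zero in mean for $s=1$ and $s=2$. For $s=2$ it is at least $c|y(1)|-c'|Z(2)|$, by Equation~\ref{eq:coercive} and the monotonicity of $y$. Given the past at time~$1$, the vector $Z(2)$ falls into any fixed ball around $0$ with a probability that is bounded below as long as $Z(1)$ is bounded. Hence $y(1)\to0$ in probability. The case $s=1$ then gives $H(0,G)=h(G)$ almost surely.
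\eop

\paragraph{Two identical consumers}

The load reduction objective of~\cite{jacobs20} is the smallest total reduction over a set of time slots. Consider two consumers, each of which either delivers one unit in its own slot or fails to do so. Then $r(o^1,o^2)=\min\{o^1,o^2\}$ with Bernoulli outputs. Each consumer has two actions, whose unknown success probabilities range over a compact interval in $(0,1)$. In the true instance these probabilities are $p<q$ for both consumers, in the interior of the interval. Let $d$ be the divergence of Bernoulli$(p)$ from Bernoulli$(q)$, and put
\[
\alpha=\frac{(q-p)^2}2,\quad\beta=\frac{q^2-p^2}2,\quad\gamma=\log\frac{q(1-p)}{p(1-q)},\quad\nu=\gamma\sqrt{\frac{2p(1-p)}{d^3}} .
\]

\begin{theorem}
\label{thm:example}
For this instance $C=\rho(w^*)=2\beta/d$, $\sigma=\beta\nu$, $D=\alpha\nu\sqrt{2/\pi}$, and $K=(\beta-\alpha)\,\nu\,b$, where $b>0$ is the unique solution of
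\begin{equation}
\label{eq:boundary}
\int_0^b(b-u)\exp(-u^2/2)\,du=\frac{\alpha}{\beta-\alpha}=\frac{q-p}{2p}.
\end{equation}
\end{theorem}

\paragraph{Proof}
Exploring both consumers has regret $2\beta$, and exploring one of them has regret $\alpha+\beta$. Let $y_1,y_2$ be the weights of the two separate explorations, and let $w[1],w[2]$ be the total weights of the two suboptimal actions. Then
\[
\rho(w)=\beta(w[1]+w[2])+\alpha(y_1+y_2).
\]
The alternatives are the instances in which at least one of the two suboptimal probabilities exceeds $q$. Feasibility thus means $w[1],w[2]\ge1/d$, which is Equation~\ref{eq:cover}. So $C=\rho(w^*)=2\beta/d$, the unique optimum explores in parallel, and both separate explorations are wasteful.

For small $z$, the constraint $I(w,z)\ge1$ keeps $w[1]$ and $w[2]$ away from zero. The summand of consumer $i$ in Equation~\ref{eq:information} is then increasing on the probabilities above $q$, with infimum $w[i]d-\gamma z_i$. Its infimum over the whole interval is $O(z_i^2)$. Hence $I(w,z)=\min_i(w[i]d-\gamma z_i)+O(|z|^2)$. With $\zeta_i=\gamma z_i/d$, the cheapest weight of parallel exploration is $1/d+\max_i(\zeta_i-y_i)+O(|z|^2)$ for small $y$. This gives
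\begin{align*}
H(y,z)&=\beta(\zeta_1+\zeta_2)+\alpha(y_1+y_2)+\beta\,|\zeta_1-\zeta_2-y_1+y_2|,\\
h(z)&=\beta(\zeta_1+\zeta_2)+\alpha\,|\zeta_1-\zeta_2| .
\end{align*}
At $z=Z(s)$, the processes $\zeta_1+\zeta_2$ and $\zeta_1-\zeta_2$ are independent Brownian motions with variance $\nu^2s$. The values of $\sigma$ and $D$ follow.

For $K$ we may rescale to $\nu=1$. Let $B=\zeta_1-\zeta_2$, $X=B-y_1+y_2$ and $Y=y_1+y_2$. The cost at time $s$ is $\Gamma(s)=\alpha\,\EE[Y(s)]+\beta\,\EE|X(s)|$. Put $k=(\beta-\alpha)b$. Let $f$ be an even function with $f'(u)=2\alpha$ for $u\ge b$ and
\[
f'(u)=2\alpha-2(\beta-\alpha)\exp(u^2/2)\int_u^b(b-v)\exp(-v^2/2)\,dv\qquad(0\le u\le b).
\]
Equation~\ref{eq:boundary} says that $f'(0)=0$. The substitution $v=u+v'$ shows that $f'$ increases on $[0,b]$. So $|f'|\le2\alpha$. Differentiation shows that $f$ is twice continuously differentiable and that
\[
\tfrac12\bigl(f''(u)-uf'(u)\bigr)+\beta|u|=(\beta-\alpha)\max\{b,|u|\}\ge k .
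\]

Consider a control of finite value. We may take $y$ right-continuous. It\^o's formula gives
\[
\EE\Bigl[f\Bigl(\frac{X(T)}{\sqrt T}\Bigr)-f(X(1))\Bigr]\ge\int_1^T\Bigl(k-\frac{\beta\,\EE|X(s)|}{\sqrt s}\Bigr)\frac{ds}s-2\alpha\,\EE\int_{(1,T]}\frac{dY(s)}{\sqrt s}.
\]
Integrate the last term by parts. Since $\Gamma(s)=O(\sqrt s)$, the left side and the boundary terms are bounded, and we obtain
\[
\int_1^T\frac{\Gamma(s)}{\sqrt s}\,\frac{ds}s\ge k\log T-O(1).
\]
Hence $K\ge k$.

Conversely, let $X(s)=\sqrt s\,\tilde X(\log s)$, where $\tilde X$ is the stationary diffusion on $[-b,b]$ with drift $-\tilde X/2$, unit diffusion coefficient, and reflection at both ends. Then $X$ is a Brownian motion reflected at $\pm b\sqrt s$, and the two reflection terms define a control $(y_1,y_2)$. For this control the inequality from It\^o's formula is an equality, and $\Gamma(s)/\sqrt s$ is a finite constant by stationarity. This constant is therefore $k$.
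\eop

The optimal control explores both consumers together until the evidence about one of them lags behind by a fixed multiple of $\sqrt{\log t}$. It then explores that consumer separately, just enough to keep the lag at this threshold.

In this example the bound of~\cite{jacobs20} has the correct leading constant, and every uniformly efficient rule exceeds it infinitely often by a term of order $\sqrt{\log t}$. For $q=2p$ we get $b\approx1.04$ and $K\approx2.6\,D$. In general the integral in Equation~\ref{eq:boundary} is at most $b^2/2$, so
\[
\frac KD\ge\sqrt{\frac{2\pi p}{q-p}},
\]
which is unbounded as $q$ approaches $p$. By Theorem~\ref{thm:horizon}, the limit superior in Theorem~\ref{thm:lowerbound}(b) therefore cannot be replaced by a limit inferior.

\section{Summary and open problems}

For outputs from exponential families, we have determined the second term of the horizon-free regret at every instance of the Combinatorial Multi-Bandit Problem. The best almost sure lower bound follows a law of the iterated logarithm with constant $\sigma$. The smallest coefficient of $\sqrt{\log t}$ that the expected regret can sustain is the value $K$ of a singular control problem. Already for two identical consumers, $K$ can be arbitrarily many times larger than the coefficient attainable at preselected horizons.

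Our matching rules are tuned to a finite set of instances, and we make no claim about their computational cost. For infinite models it is open whether one rule can attain $K$ at all instances simultaneously. It is also open whether $\sigma$ and $K$ can be attained by the same rule. Finally, our proofs use finite-dimensional output families and independent actors, and the second term for nonparametric or correlated load curves remains to be determined.

\end{document}
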